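# Steepest Descent with Random Initialization: Sub-Logarithmic Escape Time for Nonconvex Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of $x^\natural\in\mathbb R^n$ from $m$ Gaussian quadratic measurements by gradient descent on the least squares loss. With a random start and a small constant stepsize, the iterates linger near saddle points for order $\log n$ iterations, however large $m$ is. We show that the stepsize is responsible for this delay.

Given $m\ge n\,\mathrm{poly}\log m$ samples, gradient descent with exact line search reaches a neighborhood of the signal in about $3\log n/\log(m/n)$ iterations and converges linearly from there. If $m=n^{1+\kappa}$ and $3/\kappa$ is not an integer, it leaves the saddle points at iteration exactly $\max\{2,\lfloor 3/\kappa\rfloor\}$. We also prove that every algorithm based on matrix–vector products needs about $\log n/\log(m/n)$ iterations. The analysis rests on a leave-one-out argument that allows stepsizes to depend on the data and to grow polynomially in $m/n$.

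## 1 Introduction

Phase retrieval asks for a vector $x^\natural\in\mathbb R^n$ given the measurements
$$y_i=(a_i^\top x^\natural)^2,\qquad 1\le i\le m .$$
Throughout, the $a_i$ are i.i.d. $\mathcal N(0,I_n)$, the matrix $A$ has rows $a_i^\top$, and $\|x^\natural\|=1$. The sign cannot be recovered, so error is measured by $\mathrm{dist}(x,x^\natural)=\min\|x\pm x^\natural\|$.

### 1.1 Gradient descent and its two stages

Gradient descent (GD) on the least squares loss is the iteration
$$x^{t+1}=x^t-\eta_t\nabla f(x^t),\qquad f(x)=\frac1{4m}\sum_{i=1}^m\big[(a_i^\top x)^2-y_i\big]^2. \tag{1}$$
Chen, Chi, Fan and Ma [CCFM19] proved that it succeeds from $x^0\sim\mathcal N(0,n^{-1}I_n)$ when $\eta_t\equiv\eta$ is a small constant and $m\gtrsim n\log^{13}m$. Their trajectory has two stages. Stage 1 takes $O(\log n)$ iterations and ends near $\pm x^\natural$. In Stage 2 the error contracts linearly.

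Their state evolution also shows that Stage 1 cannot be shorter for that algorithm. The overlap $\langle x^t,x^\natural\rangle$ starts at order $n^{-1/2}$ and grows by a factor of at most $1+4\eta$ per iteration. Even infinitely many samples do not help.

### 1.2 Is the logarithm necessary?

The delay might be the price of a random start, or it might come from the constant stepsize. To decide, we replace the constant stepsize by the classical rule of steepest descent, which follows the negative gradient until the loss stops decreasing:
$$\eta_t=\min\Big\{\eta>0:\ \tfrac{\mathrm d}{\mathrm d\eta}f\big(x^t-\eta\nabla f(x^t)\big)=0\Big\}. \tag{2}$$
This is exact line search in the form given by Curry [Cur44]. We set $\eta_t=0$ if the gradient vanishes.

The rule has no parameter and costs essentially nothing. The stepsize is a root of a cubic whose coefficients are computed from $Ax^t$ and $A\nabla f(x^t)$, and these two vectors also give $Ax^{t+1}$. Each iteration still uses one product with $A$ and one with $A^\top$.

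General theory gives no reason to expect a gain. On smooth strongly convex functions, exact line search has the same worst-case rate as the best constant stepsize [dKGT17], and it zigzags in narrow valleys [Aka59]. It zigzags here too, but the zigzag turns out to amplify the signal very quickly.

### 1.3 Main findings

All asymptotic statements refer to $n\to\infty$. Fix $\gamma=10^{-3}$, and let $T_\gamma$ be the first $t$ with $\mathrm{dist}(x^t,x^\natural)\le\gamma$.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $m\ge n\log^{C_0}m$, and let $x^0\sim\mathcal N(0,n^{-1}I_n)$ be independent of $A$. With probability $1-o(1)$, the iterates (1)–(2) satisfy:*

*(a)* $\displaystyle T_\gamma=\frac{3\log n}{\log(m/n)+O(\log\log m)}+O(1)$.

*(b)* $\mathrm{dist}(x^t,x^\natural)\le2\gamma\,(0.85)^{t-T_\gamma}$ *for all $t\ge T_\gamma$.*

*(c) Suppose that from some time $t\ge T_\gamma$ on, (2) is replaced by the two stepsizes $(3\|x\|^2-1)^{-1}$ and $(3\|x\|+3\|x\|^2)^{-1}$ in alternation, where $x$ is the current iterate. Then each pair of iterations multiplies the error by $O(\sqrt{n/m}\,\log^5m)$.*

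For polynomial oversampling, the escape time can be found exactly.

**Theorem 2.** *In the setting of Theorem 1, let $m=n^{1+\kappa+o(1)}$, where $\kappa>0$ is fixed and $3/\kappa\notin\mathbb Z$. Put $T=\max\{2,\lfloor3/\kappa\rfloor\}$. With probability $1-o(1)$,*
$$\max_{t<T}|\langle x^t,x^\natural\rangle|=o(1)\qquad\text{and}\qquad|\langle x^T,x^\natural\rangle|\ge0.8 .$$

The next result shows that no method does much better. Consider any randomized algorithm that is given $y$, has unlimited computing power, and accesses $A$ in *rounds*. A round is one product $Av$ followed by one product $A^\top z$, with $v$ and $z$ chosen adaptively. Thus $t$ iterations of (1)–(2) take $t+1$ rounds.

**Theorem 3.** *Let $m\ge n$ with $n$ large, and let $x^\natural$ be uniform on the unit sphere and independent of $A$. The output $\hat x\neq0$ of any algorithm that uses $T\le n/5$ rounds obeys*
$$\mathbb E\,\frac{\langle\hat x,x^\natural\rangle^2}{\|\hat x\|^2}\le\frac Cn\Big(\frac{Cm\log m}{n}\Big)^{T},\qquad \mathbb P\{\mathrm{dist}(\hat x,x^\natural)\le\varepsilon\}\le\frac{T\log(Cm/n)+1}{2\log(1/\varepsilon)}$$
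*for all $0<\varepsilon<1$, where $C$ is an absolute constant.*

These results have several consequences.

- *Stage 1 is sub-logarithmic.* It takes $O(\log n/\log\log n)$ iterations under polylogarithmic oversampling, and $O(1)$ iterations under polynomial oversampling. For $m=n^{1.4}$, the signal appears at iteration 7.
- *Stage 1 is nearly optimal.* Any algorithm needs $(1-o(1))\log n/[\log(m/n)+O(\log\log m)]$ rounds to reach constant overlap. Steepest descent is always within a constant factor of this bound. The factor is asymptotically 3 when $\log\log n\ll\log(m/n)\ll\log n$.
- *Stepsizes alone give the optimal total complexity.* By Theorems 1(c) and 3, for $e^{-n}\le\varepsilon\le1/2$, the number of rounds needed for accuracy $\varepsilon$ is
$$\Theta\Big(1+\frac{\log(n/\varepsilon)}{\log(m/n)}\Big),$$
and the plain iteration (1) attains it from a random start.

The Stage 1 lower bound is matched by a method built for the purpose: power iteration on the centered matrix $m^{-1}\sum_iy_ia_ia_i^\top-I_n$. Theorem 1 shows that steepest descent achieves the same order with no such design.

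## 2 Why does line search help?

This section is heuristic, apart from the formulas (3) and (4). Take $x^\natural=e_1$ and let $P$ be the projection onto $e_1^\perp$. For $x\in\mathbb R^n$ write
$$\alpha=\langle x,e_1\rangle,\qquad x_\perp=Px,\qquad\beta=\|x_\perp\|,\qquad\rho=3\|x\|^2-1,$$
with a subscript $t$ when $x=x^t$. The population loss $F=\mathbb Ef$ satisfies
$$F(x)=\tfrac23+\tfrac1{12}\rho^2-\alpha^2,\qquad\nabla F(x)=\rho x-2\alpha e_1=\rho x_\perp+(\rho-2)\alpha e_1. \tag{3}$$
Let $r=\nabla f-\nabla F$, and let $r_1$ be its first entry. Then (1) becomes
$$\alpha_{t+1}=\big[1+\eta_t(2-\rho_t)\big]\alpha_t-\eta_tr_1(x^t),\qquad x_\perp^{t+1}=(1-\eta_t\rho_t)x_\perp^t-\eta_tPr(x^t). \tag{4}$$

### 2.1 Population dynamics

The saddle points of $F$ form the sphere $\{\alpha=0,\ \rho=0\}$. Put
$$u=x^0_\perp/\|x_\perp^0\|,\qquad\bar x=u/\sqrt3 .$$
The first step is almost radial and stops next to the saddle point $\bar x$. Consecutive directions of steepest descent are orthogonal, and the population iterates stay in the plane spanned by $u$ and $e_1$. The second direction is therefore almost $\pm e_1$, and the second step escapes.

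### 2.2 Finite samples

Sampling noise tilts the sphere of saddle points by a slope $\omega\asymp\sqrt{n/m}$. While $\alpha_t\ll\omega$, the gradient follows this tilt and is almost orthogonal to the signal.

At distance $s$ along the downhill tangent, the loss changes by about $-\omega s+\frac34s^4$. Line search therefore travels a distance $s\asymp\omega^{1/3}$, which corresponds to the stepsize
$$\eta\asymp s/\omega\asymp(m/n)^{1/3}.$$
The next step has stepsize close to $1/2$ and returns to the sphere. The pattern then repeats.

The iterate barely moves during this zigzag. By (4), however, each long step multiplies $\alpha_t$ by about $(m/n)^{1/3}$. A total gain of $\sqrt n$ thus takes about $3\log n/\log(m/n)$ iterations.

### 2.3 Key ingredient: freezing the scalars

To justify this picture, we need the iterates to stay incoherent with the $a_i$, and we need $|r_1(x^t)|\ll\alpha_t$. In [CCFM19], both properties are obtained by rerunning the algorithm on slightly altered data. That is problematic here: the stepsizes depend on all the data, and one long step magnifies a radial perturbation by $(m/n)^{1/3}$.

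We instead regard the scalars $1-\eta_t\rho_t$, $\eta_t$ and $\alpha_t$ in the second recursion of (4) as external inputs. With the inputs frozen, this recursion is stable, because $r$ has a small Lipschitz constant. There are only three inputs per iteration, so a union bound over all of them costs only logarithmic factors.

## 3 Related work

Wirtinger flow with spectral initialization was analyzed in [CLS15], and the global landscape of $f$ in [SQW18]. The closest work is [CCFM19]. We take from it the two-stage picture and the idea of exploiting the random signs of $a_i^\top x^\natural$. The use of leave-one-out sequences to prove incoherence of nonconvex iterates comes from [MWCC20].

Later work on random initialization treats other designs and link functions [Han25], truncated activations at linear sample size [KJWSM26], and approximate message passing [CSX26]. The phase retrieval guarantees there use a number of iterations at least logarithmic in $n$. Iteration counts that improve with the oversampling ratio are known for alternating minimization in rank-one matrix sensing, with fresh samples in every iteration [CLP22].

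Line search for phase retrieval, computed by solving a cubic, was proposed in [JRL16]. We know of no earlier rate for it from a random start. Deliberately mixing long and short steps is known to accelerate GD on convex problems [AP23] and near minimizers with quartic growth [DDJ24]. Here such a pattern arises by itself, at saddle points.

Simchowitz, El Alaoui and Recht [SER17] proved logarithmic query lower bounds for the spiked Wigner model. Theorem 3 follows the recursive mutual information strategy of that paper and of [PW13]. The additional difficulty is that our measurements are noiseless, so different signals produce mutually singular observations. We handle this by tracking information about the missing signs. Lower bounds for a fixed number of entrywise first-order iterations with $m\asymp n$ appear in [CMW20].

## 4 Analysis

### 4.1 Outline and conventions

Section 4.2 contains all the probability needed for Theorems 1 and 2, and the rest of their proof is deterministic. We describe a single step, count the cycles of the zigzag, show that the exit takes $O(1)$ steps, and then treat Stage 2. Theorem 3 is proved in Appendix E.

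By symmetry, assume $x^\natural=e_1$ and $\alpha_0>0$. Put
$$\Lambda=m/n,\qquad L=\log m,\qquad\delta=L^5\Lambda^{-1/2},\qquad\mathcal R=\Big\{x:\|x\|\le6,\ \max_i|a_i^\top x|\le L^2\Big\}.$$
The set $\mathcal R$ is convex and symmetric.

The symbols $O$, $\lesssim$ and $\asymp$ hide absolute constants. The symbols $\tilde O$ and $\tilde\Theta$ also hide fixed powers of $L$ that do not depend on $C_0$. We choose $C_0$ last, so that each of the finitely many hidden factors is at most $\Lambda^{1/1000}$.

### 4.2 Near-independence for data-dependent stepsizes

**Lemma 1.** *With probability $1-o(1)$ the following hold.*

*(a) $\max_i\|a_i\|\le\sqrt{nL}$ and $\max_i|a_{i,1}|\le2\sqrt L$. Also $f(x)\ge2$ whenever $\|x\|\ge2$.*

*(b) On $\mathcal R$ we have $\|\nabla^2f-\nabla^2F\|\le\delta$. Hence $\|r(x)\|\le\delta\,\mathrm{dist}(x,e_1)$ and $|f-F|\lesssim\delta$ on $\mathcal R$.*

*(c) $\|x^0\|=1+o(1)$ and $1/(L\sqrt n)\le\alpha_0\le(\log n)/\sqrt n$. Moreover $r(\bar x)=\omega v+O(L/\sqrt m)$, where $\omega\asymp\Lambda^{-1/2}$ and $v$ is a unit vector orthogonal to $u$ and $e_1$.*

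*Proof.* See Appendix A. ∎

For a run of (1) with arbitrary stepsizes $\eta_j\ge0$, define
$$\mu_j=\max\{1,\ |1-\eta_j\rho_j|+\eta_j\delta\}.$$
Call the run *tame up to time $t$* if
$$t\le L^{3/2},\qquad\max_{j\le t}\|x^j\|\le2,\qquad\prod_{j<t}\mu_j\le\Lambda^{1/20}.$$

**Lemma 2.** *With probability $1-o(1)$, simultaneously for all $t$ and all stepsize sequences whose run from $x^0$ is tame up to time $t$,*
$$x^t\in\mathcal R\qquad\text{and}\qquad|r_1(x^t)|\le\Lambda^{-1/4}\max_{j\le t}|\alpha_j| .$$

*Proof.* See Appendix B. ∎

From now on we work on the events of Lemmas 1 and 2.

### 4.3 A single step of steepest descent

Write $g_t=\nabla f(x^t)$, $d_t=-g_t/\|g_t\|$ and $s_t=\eta_t\|g_t\|$, so that $x^{t+1}=x^t+s_td_t$. Define
$$c_t=\langle e_1,d_t\rangle,\qquad p_t=\langle x^t,d_t\rangle,\qquad p_t'=p_t+s_t,\qquad q_t=\big(\|x^t\|^2-p_t^2\big)^{1/2}.$$
Thus $q_t$ is the distance from the origin to the search line. A step is nearly tangential when $|p_t|$ is small, and nearly radial when $q_t$ is small. Rule (2) gives $d_{t+1}\perp d_t$, and we have
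$$|p_{t+1}|\le q_t,\qquad\rho_{t+1}-\rho_t=3(p_t'^2-p_t^2). \tag{5}$$

**Tameness.** The loss decreases and $f(x^0)=1+o(1)$, so $\|x^t\|\le2$ and $s_t\le4$ for all $t$. Therefore $\mu_t\le1+4(|\rho_t|+\delta)/\|g_t\|$. If $x^t\in\mathcal R$, then (3) gives $|\rho_t|\beta_t\le\|g_t\|+3\delta$. It follows that
$$\mu_t\lesssim1+1/\|g_t\|\ \text{ always},\qquad\mu_t\lesssim1+\delta/\|g_t\|\ \text{ if }\beta_t\ge1/4. \tag{6}$$

Every step that we analyze before $T_\gamma$ starts at a point where either $\|g_t\|\gtrsim1$, or $\beta_t\ge1/4$ and $\|g_t\|\gtrsim\omega$. So $\mu_t=O(L^5)$ is known before the step is analyzed. At most $2L+2$ steps will belong to cycles covered by Lemma 3(b), and their $\mu_t$ have product $1+o(1)$. The number of remaining steps will be bounded by an absolute constant.

By induction, the product of the $\mu_j$ up to and including the current step is $\tilde O(1)$. Lemma 2 therefore applies at time $t+1$, and the segment $[x^t,x^{t+1}]$ lies in $\mathcal R$. We use this without further comment.

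**The loss along the segment.** Let $\phi_t(s)=f(x^t+sd_t)$. By (3) and Lemma 1(b), for $0\le s\le s_t$,
$$\phi_t'(s)=-\|g_t\|+s\big[\rho_t+3(p_t+s)(2p_t+s)-2c_t^2+O(\delta)\big]. \tag{7}$$
This derivative is negative on $[0,s_t)$ and vanishes at $s_t$. Hence
$$1/\eta_t=\rho_t+3p_t'(p_t+p_t')-2c_t^2+O(\delta). \tag{8}$$
The bracket in (7) is bounded, so we also have
$$f(x^t)-f(x^{t+1})\gtrsim\|g_t\|^2. \tag{9}$$

**The first step.** Here $\rho_0=2+o(1)$, $\|g_0\|=2+o(1)$ and $d_0=-u+O(\delta+\alpha_0)$. With $b=\beta_0-s$, the points of the segment are $bu+O(\delta+\alpha_0)$, and
$$\phi_0'(s)=-b(3b^2-1)+O(\delta+\alpha_0).$$
The first zero is at $b=1/\sqrt3+O(\delta+\alpha_0)$. Together with $d_1\perp d_0$, (4) and Lemma 2, this gives
$$\|x^1-\bar x\|+|p_1|\lesssim\delta+\alpha_0,\qquad\alpha_1=(1+o(1))\alpha_0,\qquad f(x^1)=\tfrac23+o(1). \tag{10}$$

### 4.4 Phase I of Stage 1: the zigzag

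Call $t\ge1$ a *plateau time* if $\|x^t-\bar x\|\le\omega^{0.3}$ and $\alpha_1\le\dots\le\alpha_t$. At such a time, Lemma 2 and (4) give
$$c_t\|g_t\|=(2+o(1))\alpha_t,\qquad1+\eta_t\le\alpha_{t+1}/\alpha_t\le1+3\eta_t. \tag{11}$$

The tangential part of the gradient is encoded by the wedge product $\Omega_t=x^t\wedge g_t$. Recall that
$$\langle x\wedge g,\ x\wedge g'\rangle=\|x\|^2\langle g,g'\rangle-\langle x,g\rangle\langle x,g'\rangle .$$
By (3), $\Omega_t=x^t\wedge(r(x^t)-2\alpha_te_1)$. Replacing $x^t$ by $\bar x$ and $r(x^t)$ by $\omega v$ costs
$$O\big((\delta+\alpha_t)\|x^t-\bar x\|+L/\sqrt m\big),$$
and $L/\sqrt m=\tilde O(\omega\alpha_0)$. At a plateau time, therefore,
$$\Omega_t=\bar x\wedge(\omega v-2\alpha_te_1)+O\big(\omega^{1/4}(\omega+\alpha_t)\big),\qquad q_t\|g_t\|=\|\Omega_t\|\asymp\omega+\alpha_t. \tag{12}$$

**Lemma 3.** *Let $t$ be a plateau time with*
$$\|x^t-\bar x\|\le L^4\omega^{1/3},\qquad|p_t|\le L^2\omega^{1/3}, \tag{13}$$
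*and suppose that $\alpha_t\le\omega^{4/3}$.*

*(a) (Long step.) We have $\eta_t=\tilde\Theta(\omega^{-2/3})$, $s_t\le3L^2\omega^{1/3}$ and $q_{t+1}=\tilde O(\omega^{1/3}+\alpha_{t+1}\omega^{-2/3})$.*

*(b) (Short step.) If $q_{t+1}=o(1)$, then $d_{t+1}=\pm u+o(1)$, $\eta_{t+1}=\frac12+o(1)$ and $s_{t+1}\le\omega^{1/3}$. Moreover $t+2$ is a plateau time, and*
$$\alpha_{t+2}\asymp\alpha_{t+1}=\tilde\Theta(\omega^{-2/3})\,\alpha_t,\qquad\mu_t\mu_{t+1}=1+\tilde O(\omega^{1/3}).$$

*(c) If $\alpha_t\le\omega^{1.8}$, then $|p_{t+2}|\le q_{t+1}\le|p_t|+O(\omega^{1/3})$.*

*Proof.* See Appendix C. ∎

**Counting the cycles.** Let $k\ge0$ be the least integer with $\alpha_{2k+1}>\omega^{1.8}$. If $\alpha_1<\omega^{0.9}$, then (10) shows that $t=1$ is a plateau time satisfying (13). Apply Lemma 3 repeatedly. After $j\le\min\{k,L\}$ cycles,
$$|p_{2j+1}|\lesssim(j+1)\omega^{1/3},\qquad\|x^{2j+1}-\bar x\|\le4(j+1)L^2\omega^{1/3},$$
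so (13) persists. Each cycle multiplies the signal by $\tilde\Theta(\Lambda^{1/3})$, which forces $k\le L$. Thus, including the case $k=0$,
$$\log\alpha_{2k+1}=-\tfrac12\log n+O(\log L)+k\big(\tfrac13\log\Lambda+O(\log L)\big).$$
The left side lies between $1.8\log\omega$ and $0$, so it is $O(\log\Lambda)$. Consequently
$$2k=\frac{3\log n}{\log\Lambda+O(\log L)}+O(1). \tag{14}$$
All iterates so far have $\alpha_j=o(1)$, so $T_\gamma>2k+1$.

**The signal overtakes the noise.** We claim that $\alpha_j\ge\omega^{0.9}$ for some $1\le j\le2k+4$.

First consider any plateau time with $\alpha_t\le\omega^{0.9}$ and $p_t=o(1)$. By (12), $\|g_t\|\lesssim\omega^{0.9}$, and hence $|\rho_t|\lesssim\omega^{0.9}$. Then (8) gives $1/\eta_t\lesssim\omega^{0.9}+p_t^2+\eta_t^2\omega^{1.8}$, so
$$\eta_t\gtrsim\min\{p_t^{-2},\ \omega^{-0.6}\}. \tag{15}$$

Now take $t=2k+1$. The claim is immediate if $\alpha_t\ge\omega^{0.9}$. Two cases remain.

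- If $\omega^{1.4}\le\alpha_t<\omega^{0.9}$, then (11), (13) and (15) give $\alpha_{t+1}\gtrsim\omega^{0.8}$.
- If $\omega^{1.8}<\alpha_t<\omega^{1.4}$, then Lemma 3(a) and (b) apply and give $\alpha_{t+2}\ge\omega^{1.2}$. If $\alpha_{t+2}$ is still below $\omega^{0.9}$, then $|p_{t+2}|\le q_{t+1}\le\omega^{0.2}$. Now (11) and (15) give $\alpha_{t+3}\gtrsim\omega^{0.8}$.

### 4.5 Phase II of Stage 1: leaving the saddle points

**Lemma 4.** *Suppose that $1\le t\le3L$, $\prod_{j<t}\mu_j=\tilde O(1)$ and $|\alpha_t|\ge\omega^{0.9}$. Then $T_\gamma\le t+O(1)$, and $\mu_j=O(1)$ for $t\le j<T_\gamma$.*

*Proof.* See Appendix D. ∎

It follows that $T_\gamma=2k+O(1)$. Together with (14), this proves Theorem 1(a).

### 4.6 Stage 2

By symmetry, assume that $x^{T_\gamma}$ is close to $+e_1$. We have $\nabla^2F=\rho I+6xx^\top-2e_1e_1^\top$. On the convex set $\mathcal R\cap\{\|x-e_1\|\le0.01\}$, it follows that
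$$1.8I\preceq\nabla^2f\preceq6.2I,\qquad0.9\|x-e_1\|^2\le f\le3.1\|x-e_1\|^2,\qquad\|\nabla f\|^2\ge3.6f .$$

Suppose $\|x^t-e_1\|\le2\gamma$. Every trial stepsize $\eta\in[0,0.6]$ has $\mu_t=1$, and it leads to a point within $5\|x^t-e_1\|\le0.01$ of $e_1$. Lemma 2 places all these points in $\mathcal R$. By strong convexity, $\eta_t\le1/1.8<0.6$, and
$$f(x^{t+1})\le f(x^t)-\|g_t\|^2/12.4\le0.71f(x^t).$$
Since $\sqrt{3.1/0.9}<2$ and $\sqrt{0.71}<0.85$, part (b) follows by induction for $t\le L^{3/2}$.

By time $O(L)$ the error is below $1/m$. The ball of radius $5/m$ around $e_1$ lies in $\mathcal R$ by Lemma 1(a), so the induction continues for all later $t$ without Lemma 2.

For part (c), both stepsizes lie in $[0,0.6]$ and have $\mu=1$, so membership in $\mathcal R$ follows in the same way. Let $D=\|x^t-e_1\|$. By (4), the stepsize $1/\rho_t$ gives
$$\beta_{t+1}\lesssim\delta D,\qquad\|x^{t+1}-e_1\|\le5D .$$
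Put $R=\|x^{t+1}\|$. The stepsize $\eta=1/(3R+3R^2)$ satisfies $1+\eta(2-\rho_{t+1})=1/R$. Hence
$$\alpha_{t+2}=\alpha_{t+1}/R+O(\delta D)=1+O(\delta D),\qquad\beta_{t+2}\lesssim\delta D .$$
This completes the proof of Theorem 1. ∎

### 4.7 Proof of Theorem 2

Now $L=\omega^{-o(1)}$ and $\alpha_1=\omega^{1/\kappa+o(1)}$. Put $E_j=1/\kappa-2j/3$. No $E_j$ is an integer multiple of $1/3$.

Let $k\ge0$ be the least integer with $E_k<4/3$, and let $t=2k+1$. Lemma 3(a) and (b) apply to each of the first $k$ cycles. Part (c) applies to all of them except possibly the last, which maintains (13) at the start of each. Therefore
$$\alpha_t=\omega^{E_k+o(1)},\qquad x^t=\bar x+o(1),\qquad d_{t-1}=\pm u+o(1),$$
and all earlier overlaps are $o(1)$.

**Case $E_k<1$.** Here $\delta=o(\alpha_t)$, so by (3) the direction $d_t$ is within $o(1)$ of the span of $u$ and $e_1$. It is orthogonal to $d_{t-1}$ and has $c_t>0$. Hence $d_t=e_1+o(1)$.

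The bracket in (7) is $3s^2-2+o(1)$, and $\|g_t\|=o(1)$. So $\alpha_{t+1}=\sqrt{2/3}+o(1)>0.8$, and the escape time is $2k+2$.

If $k\ge1$, then $E_k>2/3$, so $3/\kappa=3E_k+2k$ lies in $(2k+2,2k+3)$. If $k=0$, then $3/\kappa<3$. In both cases $2k+2=T$.

**Case $1<E_k<4/3$.** By (10) or Lemma 3, $t$ is a plateau time with $|p_t|=\tilde O(\omega^{1/3})$. By (11) and (12),
$$\|g_t\|\asymp\omega,\qquad|\rho_t|\lesssim\delta,\qquad c_t=\omega^{E_k-1+o(1)} .$$
Thus $c_t\to0$, but $c_t$ exceeds $\omega^{1/3}$ by a positive power of $n$. Substituting $s=c_t\sigma$ in (7) shows that $s_t=(\sqrt{2/3}+o(1))c_t$. Hence
$$\alpha_{t+1}=(\sqrt{2/3}+o(1))c_t^2,\qquad\rho_{t+1}=(2+o(1))c_t^2 .$$
Since $\delta=o(c_t^2)$, formula (3) gives $\|g_{t+1}\|=(2+o(1))c_t^2$ and
$$d_{t+1}=-u/\sqrt3+\sqrt{2/3}\,e_1+o(1).$$

At time $t+1$, the bracket in (7) is $3s^2-3s-\frac23+o(1)$. Therefore $s_{t+1}=(3+\sqrt{17})/6+o(1)$ and $\alpha_{t+2}>0.96$. The escape time is $2k+3$. This equals $T$, because $3/\kappa\in(2k+3,2k+4)$. ∎

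## 5 Discussion

The logarithmic first stage of randomly initialized GD comes from its constant stepsize. Steepest descent shortens that stage to the optimal order at the same cost per iteration. Several questions remain open.

- *Sample size.* The exponent $C_0$ produced by our proof is much larger than the exponent 13 in [CCFM19], and we have not tried to reduce it. Our results say nothing about line search when $m/n$ is bounded.
- *Integer values of $3/\kappa$.* Theorem 1 determines the escape time up to $O(1)$ in this case. We expect its exact value to remain random in the limit.
- *Other stepsize rules.* Rule (2) stops at the first stationary point on the ray. Global minimization over the ray may jump from $x$ to a point near $-x$, and we have not analyzed it. Lemma 2 does not depend on the rule, so it may be useful for that variant and for Barzilai–Borwein stepsizes.

## A Proof of Lemma 1

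Write $\psi_i(x)=[(a_i^\top x)^2-y_i]\,a_i^\top x$, so that $\nabla f(x)=m^{-1}\sum_i\psi_i(x)a_i$.

(a) The first two bounds follow from Gaussian tails and a union bound. With probability $1-o(1)$, all singular values of $A/\sqrt m$ are $1+o(1)$. For $\|x\|\ge2$, Jensen's inequality then gives
$$4f(x)\ge\big(\|Ax\|^2/m-\|Ae_1\|^2/m\big)^2\ge9-o(1).$$

(b) Define
$$M(x)=\frac1m\sum_i\min\{(a_i^\top x)^2,L^4\}\,a_ia_i^\top .$$
On $\mathcal R$ we have $\nabla^2f(x)=3M(x)-M(e_1)$. For fixed $x$ and a fixed unit vector $z$, the summands of $z^\top M(x)z$ have sub-exponential norm $O(L^4)$.

Apply Bernstein's inequality on an $m^{-2}$-net of $\{\|x\|\le6\}$ and a $1/4$-net of unit vectors $z$. There are $e^{O(nL)}$ pairs, so with probability $1-o(1)$,
$$\|M(x)-\mathbb EM(x)\|\lesssim L^4\sqrt{nL/m}=o(\delta)$$
on the first net. The bound extends to the whole ball, since $M$ is $O(L^2\sqrt{nL})$-Lipschitz and $\mathbb EM$ is $O(1)$-Lipschitz there. Removing the truncation changes $\mathbb EM$ by $O(e^{-cL^4})$. This proves the Hessian bound. The other two bounds follow by integration, since $f-F$ and $r$ vanish at $\pm e_1\in\mathcal R$.

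(c) The claims about $x^0$ are standard Gaussian estimates. Condition on $x^0$, and note that $r(\bar x)=\nabla f(\bar x)$. Its components along $u$ and $e_1$ are centered i.i.d. averages with bounded variance. By Chebyshev's inequality they are $O(L/\sqrt m)$.

Given all the pairs $(a_i^\top u,a_{i,1})$, the remaining component is isotropic Gaussian in dimension $n-2$. Its variance per coordinate is $m^{-2}\sum_i\psi_i(\bar x)^2\asymp1/m$, by the law of large numbers. Hence its norm satisfies $\omega\asymp\sqrt{n/m}$. ∎

## B Proof of Lemma 2

Condition on $x^0$, and put $\Gamma=\Lambda^{1/20}$. An *input* is a real sequence $(b_j,\eta_j,\alpha_j)_{j<t}$ with $t\le L^{3/2}$ such that
$$\eta_j\ge0,\qquad|\alpha_j|\le2,\qquad\prod_{j<t}\mu_j\le\Gamma,\quad\text{where }\mu_j=\max\{1,|b_j|+\eta_j\delta\}.$$
An input drives the sequence
$$z^0=x^0_\perp,\qquad z^{j+1}=b_jz^j-\eta_jPr(\alpha_je_1+z^j). \tag{16}$$
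By (4), the sequence $x_\perp^j$ of a tame run has this form.

Round each entry of an input toward zero to a multiple of $m^{-3}$. The result $(\bar b_j,\bar\eta_j,\bar\alpha_j)$ is again an input. All entries are at most $m$ in absolute value, so there are $e^{O(L^{5/2})}$ rounded inputs.

**Auxiliary sequences.** For each rounded input we define two kinds of sequences.

- The sequence $z^{j,(l)}$ follows (16) with $r(x)$ replaced by $r(x)-\psi_l(x)a_l/m$. It is independent of $a_l$.
- The sequence $\tilde z^j$ follows (16) with the input $(\bar b_j,\bar\eta_j,0)$. For $z\perp e_1$, both $\psi_i(z)$ and $Pr(z)$ depend on the data only through $(Pa_i,y_i)_{i\le m}$. So $\tilde z^j$ and $\psi_i(\tilde z^j)$ are independent of the signs of the $a_{i,1}$.

Note that $r_1(\tilde z^j)=m^{-1}\sum_i\psi_i(\tilde z^j)a_{i,1}$. By the Gaussian tail bound and Hoeffding's inequality, each of the inequalities
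$$|a_l^\top z^{j,(l)}|\le L^{3/2}\|z^{j,(l)}\|,\qquad|r_1(\tilde z^j)|\le\frac{L^{3/2}}m\Big(\sum_iy_i\,\psi_i(\tilde z^j)^2\Big)^{1/2} \tag{17}$$
fails with probability at most $2e^{-L^3/2}$. With probability $1-o(1)$, therefore, (17) holds for all $j$, all $l$ and all rounded inputs. The rest of the proof is deterministic.

**Step 1: incoherence.** Take any input whose sequence satisfies $\|z^j\|\le3$ for $j\le t$. We claim that $\alpha e_1+z^j\in\mathcal R$ for all $j\le t$ and $|\alpha|\le2$.

Let $\Delta_j=\max_l\|z^j-z^{j,(l)}\|$, where $z^{j,(l)}$ is built from the rounded input. We show by induction that $\Delta_j\le(nL)^{-1/2}$. Given this bound at time $j$, (17) and Lemma 1(a) yield
$$|a_i^\top z^j|\le|a_i^\top z^{j,(i)}|+1\le4L^{3/2}+1,\qquad|a_i^\top z^{j,(l)}|\le4L^{3/2}+2$$
for all $i$ and $l$. So $\alpha e_1+z^j$ and $\alpha e_1+z^{j,(l)}$ lie in $\mathcal R$ whenever $|\alpha|\le2$.

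On $\mathcal R$, the map $r$ is $\delta$-Lipschitz and $|\psi_l|\le L^6$. Subtract the two recursions and use $\eta_j\le\Gamma/\delta$ to get
$$\Delta_{j+1}\le\mu_j\Delta_j+\frac{\eta_jL^6\sqrt{nL}}m+O(\Gamma m^{-3})\le\mu_j\Delta_j+\frac{2\Gamma L^{3/2}}{\sqrt m}.$$
Since $\Delta_0=0$, this gives $\Delta_{j+1}\le2\Gamma^2L^3/\sqrt m\le(nL)^{-1/2}$. The induction is complete. In particular, $x^t\in\mathcal R$ for every tame run.

**Step 2: the signal coordinate.** For a tame run, put $\alpha_*=\max_{j\le t}|\alpha_j|$. If $\alpha_*>\Lambda^{-1/5}$, the claim follows from $\|r(x^t)\|\le3\delta$.

Otherwise let $D_j=\|x^j_\perp-\tilde z^j\|$. As long as $D_0,\dots,D_j\le1$, Step 1 applies to the input $(\bar b,\bar\eta,0)$ and gives $\tilde z^j\in\mathcal R$. Hence
$$D_{j+1}\le\mu_jD_j+\eta_j\delta\alpha_*+O(m^{-3})\le\mu_jD_j+2\Gamma\alpha_* .$$
By induction, $D_j\le2L^{3/2}\Gamma^2\alpha_*\le1$ for all $j\le t$. Now (17) gives
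$$|r_1(x^t)|\le|r_1(\tilde z^t)|+\delta(D_t+\alpha_*)\le2L^8/\sqrt m+\tilde O(\Lambda^{-2/5})\,\alpha_* .$$
Since $\alpha_*\ge1/(L\sqrt n)$, the right side is at most $\Lambda^{-1/4}\alpha_*$. ∎

## C Proof of Lemma 3

(a) We have $q_t=1/\sqrt3+o(1)$. So (11) and (12) give
$$\|g_t\|\asymp\omega,\qquad|\rho_t|\lesssim\delta,\qquad0<c_t\lesssim\omega^{1/3}.$$
Multiplying (8) by $s_t$ yields
$$3p_t'(p_t'^2-p_t^2)=\|g_t\|+s_t\big(2c_t^2+O(\delta)\big). \tag{18}$$

Let $\sigma=|p_t'|-|p_t|$, and suppose $\sigma>0$. Since $p_t'>p_t$, we then have $p_t'\ge\sigma$ and $s_t\le2p_t'$. Dividing (18) by $p_t'$ gives $3\sigma^2\le\|g_t\|/\sigma+O(\omega^{2/3})$, so $\sigma\lesssim\omega^{1/3}$. In all cases, therefore,
$$|p_t'|\le|p_t|+O(\omega^{1/3}),\qquad s_t\le|p_t|+|p_t'|\le3L^2\omega^{1/3}. \tag{19}$$
It follows that $\eta_t=s_t/\|g_t\|=\tilde O(\omega^{-2/3})$. In the other direction, (8) gives $1/\eta_t=\tilde O(\omega^{2/3})$. By (11), $\alpha_{t+1}=\tilde\Theta(\omega^{-2/3})\alpha_t$, and $t+1$ is a plateau time.

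By (5) and (19), $|\rho_{t+1}|=\tilde O(\omega^{2/3})$. By (5) and (18),
$$p_t'(\rho_{t+1}-\rho_t)\ge\|g_t\|-O(s_t\delta)\gtrsim\omega .$$
Hence $|\rho_{t+1}|=\tilde\Theta(\omega^{2/3})$. Since $\alpha_{t+1}=\tilde O(\omega^{2/3})$, formula (3) gives $\|g_{t+1}\|=\tilde\Theta(\omega^{2/3})$. The bound on $q_{t+1}$ now follows from (12).

(b) If $q_{t+1}=o(1)$, then
$$d_{t+1}=\pm x^{t+1}/\|x^{t+1}\|+o(1)=\pm u+o(1).$$
The bracket in (7) at time $t+1$ is therefore $2+O(s)+o(1)$. Since $\|g_{t+1}\|=o(1)$, the first zero has $\eta_{t+1}=\frac12+o(1)$, and $s_{t+1}=\tilde O(\omega^{2/3})$.

By (11), $t+2$ is a plateau time and $\alpha_{t+2}\asymp\alpha_{t+1}$. Finally, for $j=t$ and $j=t+1$,
$$\mu_j\le1+\eta_j(|\rho_j|+\delta)=1+\tilde O(\omega^{1/3}).$$

(c) Now $\alpha_{t+1}\le\omega^{1.1}$. By (12), both $\Omega_t$ and $\Omega_{t+1}$ equal $\omega\,\bar x\wedge v+O(\omega^{1.1})$. The cosine of the angle between them is therefore $1-O(\omega^{0.2})$.

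On the other hand,
$$\Omega_t=-\|g_t\|\,x^{t+1}\wedge d_t,\qquad\Omega_{t+1}=-\|g_{t+1}\|\,x^{t+1}\wedge d_{t+1}.$$
Since $d_t\perp d_{t+1}$, the same cosine equals
$$-\frac{p_t'\,p_{t+1}}{q_t\,q_{t+1}}\le\frac{|p_t'|}{q_{t+1}},$$
where the inequality uses (5). Hence $q_{t+1}\le(1+O(\omega^{0.2}))|p_t'|$. The claim follows from (19) and (5). ∎

## D Proof of Lemma 4

Let $\zeta$ be a small absolute constant, and put $\iota=\omega^{0.09}$. For $t\le j<T_\gamma$, call $j$ *fast* if $\|g_j\|>\zeta$ and *slow* otherwise. Implied constants do not depend on $\zeta$, except in the bounds on $\mu_j$ and on the number of steps.

**Slow iterates are near saddle points.** At a slow time, $\|\nabla F(x^j)\|\le2\zeta$. If $\rho_j\ge1$, then (3) gives $\beta_j\le2\zeta$ and $|\rho_j-2|\lesssim\zeta$. This forces $\mathrm{dist}(x^j,e_1)\le\gamma$, contrary to $j<T_\gamma$.

So $\rho_j<1$, and (3) gives $|\alpha_j|\le2\zeta$. By (10), $F(x^j)\le\frac23+o(1)$, so also $|\rho_j|\lesssim\zeta$.

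**The bound $|\alpha_j|\ge\omega^{0.9}$ persists.** Suppose it holds at time $j$. Then $\|r(x^j)\|\le\iota|\alpha_j|$. If $j$ is slow, (3) and (4) give
$$\|g_j\|\asymp|\rho_j|+|\alpha_j|,\qquad\alpha_{j+1}/\alpha_j\ge1+\eta_j. \tag{20}$$
Whether $j$ is slow or fast, (6) shows that $\mu_j=O(1)$. If $j$ is fast, then (9) and (10) give
$$\alpha_{j+1}^2\ge\tfrac23-F(x^{j+1})\gtrsim\zeta^2 .$$

By (9), there are only $O(\zeta^{-2})$ fast times. It remains to exclude a block of 31 consecutive slow times. Suppose there is such a block, and assume by symmetry that $\alpha_j>0$ on it. Then $c_j>0$ and $c_j\|g_j\|\asymp\alpha_j$ on the block.

**Consecutive curvatures nearly cancel.** Let $u_j=x_\perp^j/\beta_j$. The direction $d_j$ is within $O(\iota)$ of the span of $e_1$ and $u_j$. Together with (20), this gives
$$3p_j^2+c_j^2=1+O(\|g_j\|+\iota).$$
The curvature of $F$ along $d_j$ is therefore
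$$\lambda_j:=\rho_j+6p_j^2-2c_j^2=2-4c_j^2+O(\|g_j\|+\iota),$$
and (8) reads
$$1/\eta_j=\lambda_j+9p_js_j+3s_j^2+O(\delta). \tag{21}$$

Let $j$ and $j+1$ be in the block, and put $G_j=\|g_j\|+\|g_{j+1}\|$. If $c_j\ge\frac12$, then $s_j\le2\alpha_{j+1}$. If $c_j<\frac12$, then $\lambda_j\ge0.9$, and (7) gives $s_j\le2\|g_j\|$. In both cases $s_j\lesssim G_j$.

Thus $u_{j+1}=u_j+O(G_j)$. The orthonormal pair $d_j,d_{j+1}$ then lies within $O(G_j+\iota)$ of a plane containing $e_1$, so $c_j^2+c_{j+1}^2=1+O(G_j+\iota)$. Combining this with (21) and $\eta_j>0$ gives
$$\lambda_j+\lambda_{j+1}=O(G_j+\iota),\qquad\lambda_j\ge-O(G_j+\iota). \tag{22}$$

**Every second step is long.** Discard the last index of the block. On the remaining indices, (22) gives $|\lambda_j|\lesssim\zeta$. Hence
$$c_j=1/\sqrt2+O(\zeta),\qquad|p_j|=1/\sqrt6+O(\zeta).$$
Since $0=\langle d_j,d_{j+1}\rangle=c_jc_{j+1}+3p_jp_{j+1}+O(\zeta)$, the signs of the $p_j$ alternate. Also $\|g_j\|\asymp\alpha_j\le\alpha_{j+1}$, so $G_j\lesssim\|g_{j+1}\|$.

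Take a remaining index $j$, other than the first, with $p_j<0$. Then $9p_js_j+3s_j^2\le-s_j$. By (21), and by (22) at index $j-1$,
$$1/\eta_j+s_j\le\lambda_j+O(\delta)\lesssim\|g_j\|+\iota .$$
Because $s_j=\eta_j\|g_j\|$, the left side is at least $2\|g_j\|^{1/2}\ge2\zeta^{-1/2}\|g_j\|$. For small $\zeta$, the term $\|g_j\|$ on the right can be absorbed, and we obtain $\eta_j\gtrsim\omega^{-0.09}$.

There are at least 14 such indices. By (20), the signal at the end of the block is $\gtrsim\omega^{0.9-1.26}$, which tends to infinity. This is a contradiction. ∎

## E Proof of Theorem 3

We may assume that the algorithm is deterministic. We treat its output as one final query to $A$. After each product with $A^\top$, we also reveal for free the image of the answer under $A$.

Let $w=Ax^\natural$ and $\xi=\mathrm{sgn}(w)$. The vector $\xi$ is uniform on $\{\pm1\}^m$ and independent of $y$. Between queries, we use the following notation.

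- $\mathcal H$ is everything revealed so far, including $y$.
- $V$ and $Q$ are the spans of the vectors to which $A$ and $A^\top$, respectively, have been applied. The free products ensure $A^\top Q\subset V$.
- $x^\natural=\theta+\sigma\nu$, where $\theta\in V$, $\sigma>0$, and $\nu\in V^\perp$ is a unit vector.
- $B:V^\perp\to Q^\perp$ is the restriction of $A$, and $b=B\nu=(w-A\theta)/\sigma$.
- $\mathcal G$ is the $\sigma$-field generated by $\mathcal H$, $\xi$ and $\theta$. It determines $b$.

New queries may be taken to be unit vectors in $V^\perp$ or $Q^\perp$. The dimension $n'=\dim V^\perp$ always satisfies $n'-3\ge n/3$.

**The conditional law.** Given $\mathcal G$, the vector $\nu$ is uniform on the unit sphere of $V^\perp$, and
$$B=b\nu^\top+G(I-\nu\nu^\top), \tag{23}$$
where $G:V^\perp\to Q^\perp$ is standard Gaussian and independent of $\nu$.

To see (23), condition on $x^\natural$ and $w$. Each answer is then a linear function of $A$, chosen on the basis of earlier answers. So the unobserved block of $A$ remains standard Gaussian.

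For uniformity, we check by induction that the conditional law of $(B,\nu)$ is invariant under $(B,\nu)\mapsto(BO^\top,O\nu)$ for orthogonal maps $O$ of $V^\perp$. This holds initially. A query $v$ adds $(Bv,\langle\nu,v\rangle)$ to $\mathcal G$. Maps that fix $v$ leave this pair unchanged, so invariance under them survives the conditioning. A query $z$ reveals $h=B^\top z$, which transforms into $Oh$. The law given $h$ is thus invariant under maps that fix $h$. The previous argument then applies to the free query $v=h/\|h\|$.

**Two potentials.** Define
$$J=I(\xi;\mathcal H),\qquad U=\mathbb E\log\sigma^{-2}\ge\mathbb E\|\theta\|^2,$$
where $I$ denotes mutual information. Both start at zero.

We bound each increment of $J$ by the chain rule and convexity. It is at most the expected Kullback–Leibler divergence of the law of the new answer, given any $\sigma$-field containing $\mathcal H$ and $\xi$, from any reference law determined by $\mathcal H$. We also use the standard bound $\mathbb E[\|A\|^2\mathbf 1\{\|A\|>3\sqrt m\}]=o(1)$.

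**A product $Av$, free or not.** Let $c=\langle v,\nu\rangle$ and $\ell=-\log(1-c^2)\ge c^2$. The increment of $U$ is $\Delta U=\mathbb E\ell$.

Condition on $\mathcal G$ and $c$, and also on $h$ if the product is free. By (23), the unknown part of the answer has law $\mathcal N(cP_{Q^\perp}b,\ (1-c^2)I)$ on the current space $Q^\perp$. Its divergence from the standard Gaussian is at most $\frac12(c^2\|A\|^2+m\ell)$. Hence
$$\Delta J\le5m\,\Delta U+1. \tag{24}$$
For the algorithm's own query, uniformity of $\nu$ gives
$$\Delta U\le\mathbb E\frac{c^2}{1-c^2}=\frac1{n'-3}\le\frac3n .$$

**A product $A^\top z$.** Let $\tau=\langle z,b\rangle$. Given $\mathcal G$, the new part $h$ of the answer is rotation invariant, and $\|h\|^2=\tau^2+X$ with $X\sim\chi^2_{n'-1}$.

Take as reference the same law with $\tau=0$. The density $\pi$ of $X$ satisfies $\pi(x)/\pi(x+\tau^2)\le e^{\tau^2/2}$. So revealing $h$ increases $J$ by at most $\mathbb E\tau^2/2$. The free product that follows has $\ell=\log(1+\tau^2/X)$, and Jensen's inequality gives
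$$\Delta U\le\log\big(1+3\,\mathbb E\tau^2/n\big). \tag{25}$$

It remains to bound $\mathbb E\tau^2$. If $\sigma^2\ge\frac12$, use the formula for $b$. Otherwise use $|\tau|\le\|A\|$ and $\|\theta\|^2\ge\frac12$. In both cases,
$$\tau^2\le4\langle z,w\rangle^2+4\|A\|^2\|\theta\|^2 .$$

Put $Z=\langle z,w\rangle^2/(4\|y\|_\infty)$. If $\xi$ were independent of $\mathcal H$, the sub-Gaussian bound for Rademacher sums would give $\mathbb Ee^Z\le\sqrt2$. The Donsker–Varadhan inequality therefore yields $\mathbb EZ\le J+\log\sqrt2$.

The event $\|y\|_\infty>10L$ has probability at most $2m^{-4}$, and it contributes $o(1)$ to $\mathbb E\langle z,w\rangle^2$. We conclude that
$$\mathbb E\tau^2\lesssim L(1+J)+mU. \tag{26}$$

**Conclusion.** Let $\Phi=1+J+mU$. By (24), each of the algorithm's own queries to $A$ adds $O(\Lambda)$ to $\Phi$. By (24)–(26), a query to $A^\top$ together with its free product multiplies $\Phi$ by $O(\Lambda L)$. At the end, therefore, $\Phi\le C\Lambda(C\Lambda L)^T$. Since $\hat x\in V$,
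$$\mathbb E\frac{\langle\hat x,x^\natural\rangle^2}{\|\hat x\|^2}\le U\le\frac{\Phi}m\le\frac Cn(C\Lambda L)^T .$$

For the second claim, insert $\mathbb E\tau^2\le\mathbb E\|A\|^2\le10m$ in (25). This gives $U\le T\log(C\Lambda)+1$. Since $\mathrm{dist}(\hat x,x^\natural)\ge\sigma$, Markov's inequality applied to $\log\sigma^{-2}\ge0$ completes the proof. ∎
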